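\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\px}{\partial_x}
\newcommand{\pt}{\partial_t}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Global rapid stabilization by a linear feedback]{Global rapid stabilization of KdV-type equations on the circle by a linear time-invariant feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
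We consider the KdV-type equation of order $2j+1$, $j\ge1$, on the circle, with a mass-preserving control acting in an arbitrary nonempty open set. Given a mean value $\mu$ and a rate $\lambda>0$, we construct a bounded linear time-invariant feedback under which every solution in $H^s(\T)$, $s\ge0$, with mean $\mu$ converges to $\mu$ at the exponential rate $\lambda$. The feedback reads the solution only in the control region. Even for KdV, the known construction giving a prescribed rate for large data was nonlinear and time-periodic. If the control need not preserve the mass, we obtain $\norm{u(t)}_{L^2}\le Ce^{-\lambda t}\norm{u_0}_{L^2}$ with $C$ independent of the data. Both results rest on a theorem for the linearized equation: a localized feedback that never increases the energy can absorb all but an arbitrarily small fraction of it, in a time that does not depend on that fraction.
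\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
Let $j\ge1$ and $\T=\R/2\pi\mathbb Z$. We study real-valued solutions of
\begin{equation}\label{eq:kdv}
\begin{cases}
\pt u+(-1)^{j+1}\px^{2j+1}u+u\px u=f,\\
u(0,x)=u_0(x),
\end{cases}
\qquad t>0,\ x\in\T .
\end{equation}
For $j=1$ and $j=2$ these are the Korteweg--de Vries (KdV) and Kawahara equations, two models for long waves in shallow water. When $f=0$, the mean $[u]=\frac1{2\pi}\int_\T u\,dx$ and the energy $\int_\T u^2dx$ are constant in time.

\subsection{Problem under consideration}
Fix $g\in C^\infty(\T)$ with $g\ge0$ and $\int_\T g=1$. The control region is $\omega=\{g>0\}$, and it may be arbitrarily small. Following Russell and Zhang \cite{RZ96}, one keeps the mean constant by using forces of the form
\begin{equation}\label{eq:G}
f=Gh:=g(x)\Big(h(t,x)-\int_\T g(y)h(t,y)\,dy\Big).
\end{equation}
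The operator $G$ is self-adjoint on $L^2(\T)$ and vanishes on constants.

\medskip
\noindent\textbf{Global rapid stabilization problem}: \textit{Given $\mu\in\R$ and $\lambda>0$, find a bounded linear operator $K$ such that, with $h=Ku$, all solutions of \eqref{eq:kdv}--\eqref{eq:G} with mean $\mu$ converge to $\mu$ at least as fast as $e^{-\lambda t}$.}

\subsection{Review of the results in the literature}
For KdV, Russell and Zhang \cite{RZ93,RZ96} proved that the damping $h=-Gu$ stabilizes small solutions. Laurent, Rosier and Zhang \cite{LRZ} extended this to large solutions. The rate obtained in this way is limited by the spectrum of the damped linear operator. They therefore asked whether a linear feedback can produce any given rate \cite[Question 3]{LRZ}, and they gave two answers. Slemrod's Gramian feedback \cite{Slemrod} is linear and has the desired rate, but they obtained stability only for small data. For large data they alternated between the two laws, as in \cite{CR}. The resulting feedback is nonlinear and periodic in time \cite[Theorem 1.4]{LRZ}.

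The Kawahara equation was treated in \cite{ZZ}, and small data for general $j$ in \cite{ZB}. Capistrano--Filho, Kwak and Vielma Leal \cite{CKV} proved the global results for every $j$, and their paper is our starting point. In \cite[Question $\mathcal B$]{CKV} they ask whether all solutions of the closed loop with a rapid linear feedback converge exponentially to their mean. Their affirmative theorem concerns the damping $h=-Gu$. For an arbitrary rate they too use a time-varying nonlinear law \cite[Section 6.1]{CKV}.

Rapid feedbacks are usually built from Gramians \cite{Slemrod,Komornik} or by backstepping; see \cite{CL} for KdV on an interval and \cite{GHMXZ,HL} for recent general results. These methods produce a decreasing quadratic functional that differs from the energy. The term $u\px u$ need not conserve such a functional, and this is why the results for KdV are local. Feedbacks that dissipate the energy itself are standard in the control of flexible structures. In finite dimension they have been used to assign selected eigenvalues \cite{MG}. We know of no earlier solution of the problem above for an arbitrary $\omega$, for any $j$.

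\subsection{Notation and main results}
We put $m=2j+1$. The norm and inner product of $L^2(\T)$ are $\norm\cdot$ and $(\cdot,\cdot)$, and $L^2_0(\T)$ is the subspace of functions with mean zero. We also write $\norm\cdot$ for operator norms. Let $\mathcal S$ be the algebra of operators
\[
u\longmapsto \phi_0u+\sum_{i=1}^n(u,\phi_i)\psi_i,\qquad \phi_i,\psi_i\in C^\infty(\T;\R).
\]
It contains $G$, and its elements are bounded on every $H^s=H^s(\T)$.

The only nonlinear stabilization result that we shall use is the following one, which is the case $s=0$ of \cite[Theorem 1.2]{LRZ} for $j=1$ and of \cite[Theorem 1.4]{CKV} in general.

\begin{theorem}[\cite{LRZ,CKV}]\label{thm:known}
Let $\mu\in\R$. There are $\gamma>0$ and a nondecreasing function $\alpha:\R^+\to\R^+$ such that, for $u_0\in L^2(\T)$ with $[u_0]=\mu$, the solution of \eqref{eq:kdv} with $f=-G^2u$ satisfies
\[
\norm{u(t)-\mu}\le\alpha(\norm{u_0-\mu})\,e^{-\gamma t}\norm{u_0-\mu},\qquad t\ge0 .
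\]
\end{theorem}

\noindent\textbf{Question $\mathcal A$.} Can $\gamma$ be made arbitrarily large while the feedback remains linear and independent of time?

\medskip
Our main theorem says that it can.

\begin{theorem}\label{thm:main}
Let $j\ge1$, $\mu\in\R$ and $\lambda>0$. There is $\mathcal K\in\mathcal S$ such that the feedback $h=K_\lambda u:=-\mathcal KGu$ has the following property. For every $s\ge0$ and every $u_0\in H^s$ with $[u_0]=\mu$, the solution of \eqref{eq:kdv}--\eqref{eq:G} is global, $\norm{u(t)-\mu}$ is nonincreasing, and
\begin{equation}\label{eq:main}
\norm{u(t)-\mu}_{H^s}\le\alpha_s(\norm{u_0-\mu})\,e^{-\lambda t}\norm{u_0-\mu}_{H^s},\qquad t\ge0 .
\end{equation}
Here $\alpha_s:\R^+\to\R^+$ is nondecreasing and depends on $s,j,g,\mu,\lambda$. Under the same feedback, a solution with any other mean converges exponentially in $L^2(\T)$ to its mean, at a rate that is not prescribed.
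\end{theorem}

Since $Gu$ depends only on $u|_\omega$, so does the feedback. This property is not available for the Gramian law. Theorem \ref{thm:main} answers \cite[Question 3]{LRZ} for data of any size. It also shows that the rapid feedback in \cite[Question $\mathcal B$]{CKV} can be chosen so that the answer is positive.

\medskip
\noindent\textbf{Question $\mathcal B$.} Can the constant in front of $e^{-\lambda t}$ be independent of the data?

\medskip
We prove this in $L^2(\T)$ for controls that need not preserve the mass.

\begin{theorem}\label{thm:uniform}
Let $j\ge1$ and $\lambda>0$. There are $\mathcal K\in\mathcal S$ and $C>0$ such that, for every $u_0\in L^2(\T)$, the solution of \eqref{eq:kdv} with $f=-g\,\mathcal K(gu)$ is global and satisfies
\[
\norm{u(t)}\le Ce^{-\lambda t}\norm{u_0},\qquad t\ge0 .
\]
\end{theorem}

To treat the two theorems together, we work in either of the settings
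\begin{itemize}
\item[(M)] $H=L^2_0(\T)$, $B=G$ and $\mu\in\R$ (preserved mass);
\item[(F)] $H=L^2(\T)$, $Bh=gh$ and $\mu=0$ (free mass).
\end{itemize}
Let $A=(-1)^j\px^m-\mu\px$. It is skew-adjoint on $H$ with domain $H^m\cap H$. We call an operator $D$ \emph{admissible} if $D=B\mathcal KB$ with $\mathcal K\in\mathcal S$ and, for some $\delta>0$,
\begin{equation}\label{eq:adm}
(Du,u)\ge\delta\norm{Bu}^2,\qquad u\in H .
\end{equation}
We do not require $D$ to be symmetric. Note that admissibility does not involve $\mu$.

\begin{theorem}\label{thm:linear}
In each of the settings {\rm(M)} and {\rm(F)}, the following statements hold.
\begin{enumerate}
\item There is $T_0=T_0(j,g,\mu)$ such that for every $\lambda>0$ some admissible $D$ satisfies
\[
\norm{e^{t(A-D)}}_{H\to H}\le\min\{1,e^{-\lambda(t-T_0)}\},\qquad t\ge0 .
\]
\item If $\overline\omega\ne\T$, there is $T_*>0$ such that $\norm{e^{T_*(A-D)}}_{H\to H}\ge\frac12$ for every admissible $D$.
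\end{enumerate}
\end{theorem}

When $\overline\omega\neq\T$, part (2) shows that a bound $Ce^{-\lambda t}$ for an admissible feedback forces $C\ge\frac12e^{\lambda T_*}$. The estimate in part (1) is then optimal up to the value of $T_0$.

\subsection{Heuristic of the article}
Under \eqref{eq:adm} the energy decreases along solutions of the nonlinear equation, and large solutions eventually become small. From then on the linearized equation determines the rate. The difficulty is to reconcile \eqref{eq:adm} with an arbitrary linear rate. We do this in three steps.
\begin{itemize}
\item[1.] A strong damping, placed inside a fixed one, removes the high frequencies. The remaining part of the solution decays at a rate that may be small, but is bounded below independently of the strength.
\item[2.] Since that part already decays, a controller of small gain can remove it in a fixed time. The energy dissipated by the damping is enough to drive such a controller. We realize it as a finite system of ordinary differential equations, coupled to the equation so that the total energy decreases.
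\item[3.] A static feedback has no internal variables. We store those of the controller in the solution itself, as the amplitudes of narrow oscillating bumps inside $\omega$. The control can prescribe the dynamics of these amplitudes. We show that reserving them has a negligible effect on the rest of the solution.
\end{itemize}
Step 2 uses classical ideas of systems theory: the Youla parametrization \cite{YJB}, Slemrod's feedback \cite{Slemrod} and the available storage of Willems \cite{Willems}. We prove what we need from them.

\subsection{Structure of the paper}
Section \ref{sec:pre} contains preliminary estimates and Step 1. Step 2 is carried out in Section \ref{sec:comp}. In Section \ref{sec:static} we perform Step 3 and prove Theorem \ref{thm:linear}. Theorems \ref{thm:main} and \ref{thm:uniform} are proved in Section \ref{sec:global}, and Section \ref{sec:end} lists some open problems. The Cauchy problem is treated in Appendix \ref{sec:wp}.

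\section{Preliminaries}\label{sec:pre}

\subsection{The closed-loop equation}
After $\mu$ is subtracted from the solution, equation \eqref{eq:kdv} with $f=-Du$ becomes
\begin{equation}\label{eq:cl}
\pt u=Au-u\px u-Du,\qquad u(0)=u_0\in H .
\end{equation}
The following facts are proved in Appendix \ref{sec:wp}, where the uniqueness class is specified.

\begin{proposition}\label{prop:wp}
Let $D$ be admissible and $s\ge0$. For $u_0\in H\cap H^s$, problem \eqref{eq:cl} has a unique global solution. It belongs to $C([0,\infty);H\cap H^s)$ and satisfies
\begin{equation}\label{eq:energy}
\norm{u(T)}^2+2\int_0^T(Du,u)\,dt=\norm{u_0}^2 .
\end{equation}
Given $T,R>0$, the following bounds hold for $\norm{u_0}\le R$, with $c$ independent of $u_0$:
\begin{enumerate}
\item $\sup_{[0,T]}\norm{u(t)}_{H^s}\le c\norm{u_0}_{H^s}$;
\item $\norm{u(T)}_{H^s}\le\norm{e^{T(A-D)}u_0}_{H^s}+c\norm{u_0}\,\norm{u_0}_{H^s}$;
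\item in the setting {\rm(M)}, if $\tilde u$ is the solution with the same datum for another admissible operator $\tilde D$, then $\norm{u(T)-\tilde u(T)}\le c\norm{(D-\tilde D)u}_{L^2(0,T;L^2)}$.
\end{enumerate}
\end{proposition}

\subsection{An estimate that ignores the equation on an arc}
By an \emph{arc} we mean a closed interval $I\ne\T$ with nonempty interior. The next estimate does not use the equation on $I$, so it is unaffected by any force supported there.

\begin{lemma}\label{lem:ext}
Let $I\subset\omega$ be an arc. There are $\rho\in C^\infty(\T)$, vanishing on $I$, and $c>0$ such that
\begin{equation}\label{eq:ext}
\norm{u}_{L^2(\R;L^2)}\le c\big(\norm{Bu}_{L^2(\R;L^2)}+\norm{\rho(\pt-A)u}_{L^2(\R;H^{-1})}\big)
\end{equation}
for all $u\in L^2(\R;H)$ for which the right-hand side is finite.
\end{lemma}

\begin{proof}
Choose an arc $I'\subset\omega$ containing $I$ in its interior. Choose $\rho$ with $\{\rho=0\}=I$ and with $1-\rho$ supported in the interior of $I'$. By the Fourier transform in $t$, it is enough to prove
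\begin{equation}\label{eq:res}
\norm u\le c\big(\norm{Bu}+\norm{\rho(A-i\tau)u}_{H^{-1}}\big)
\end{equation}
for $u$ in the complexification of $H$, uniformly in $\tau\in\R$.

We first recall the proof of an inequality of H\"ormander \cite{Hormander}. Cut the circle at the midpoint of $I$, so that $\operatorname{supp}\rho$ becomes a compact subset of $(0,2\pi)$. Let $v$ be a distribution supported in this set. Its Sobolev norms on $\R$ and on $\T$ are equivalent. For $z\in\mathbb C$, put $E_z=e^{zx}\mathbf 1_{(0,2\pi)}$ if $\operatorname{Re}z\le0$, and $E_z=-e^{zx}\mathbf 1_{(-2\pi,0)}$ otherwise. Then $\norm{E_z}_{L^1}\le2\pi$, and $v=E_z*(\px-z)v$ on $(0,2\pi)$. Multiplying by a fixed cutoff, we get
\[
\norm v_{H^{1-m}}\le c\norm{(\px-z)v}_{H^{1-m}},
\]
uniformly in $z$. Write $A-i\tau=p(\px)$ with $p(X)=(-1)^j\prod_{l=1}^m(X-z_l)$. The derivative $p'(X)=(-1)^jmX^{m-1}-\mu$ does not depend on $\tau$, and it is the sum of the $m$ products in which one factor is omitted. Hence
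\[
\norm v\le c\big(\norm{p'(\px)v}_{H^{1-m}}+\norm v_{H^{1-m}}\big)\le c\norm{(A-i\tau)v}_{H^{1-m}} .
\]
Take $v=\rho u$. The commutator $[A,\rho]$ has order $m-1$ and coefficients supported in the interior of $I'$. Therefore
\begin{equation}\label{eq:res0}
\norm u\le c\big(\norm u_{L^2(I')}+\norm{\rho(A-i\tau)u}_{H^{-1}}\big),\qquad u\in L^2(\T;\mathbb C).
\end{equation}
This gives \eqref{eq:res} in the setting (F).

Suppose that \eqref{eq:res} fails in the setting (M). Then there are $\tau_n$ and $u_n$ with $[u_n]=0$, $\norm{u_n}=1$, $Gu_n\to0$ in $L^2$, and $\rho(A-i\tau_n)u_n\to0$ in $H^{-1}$. Along a subsequence $\int gu_n$ converges to a number $b$, and then $u_n\to b$ in $L^2(I')$. By \eqref{eq:res0}, $b\ne0$. Take a smooth $\varphi$ supported in the interior of $I'$ with $\int\rho\varphi=1$. Testing against $\varphi$ gives
\[
i\tau_n\int u_n\rho\varphi=-\int u_nA(\rho\varphi)+o(1)\longrightarrow-b\int A(\rho\varphi)=0 .
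\]
Thus $\tau_n\to0$. Now \eqref{eq:res0}, applied to $u_n-b$, shows that $u_n\to b$ in $L^2(\T)$. This contradicts $[u_n]=0$.
\end{proof}

\subsection{Damping with two levels}
We fix an arc $I_1\subset\omega$, a smooth function $g_1\ge0$ supported in $I_1$ with $\int g_1=1$, and an arc $I_2\subset\{g_1>0\}$. Let $B_1$ be defined as $B$, with $g_1$ in place of $g$. Lemma \ref{lem:ext} provides a cutoff $\rho_1$ for the pair $(B,I_1)$ and a cutoff $\rho_2$ for the pair $(B_1,I_2)$.

The estimate for the second pair will be used as follows. Suppose that $r_n\in L^2(0,T;H)$, and that both $r_n$ and $\rho_2(\pt-A)r_n$ tend to zero in $L^2(0,T;H^{-1})$. For $\psi\in C_c^\infty(0,T)$, the estimate \eqref{eq:ext} applied to $\psi r_n$ gives
\begin{equation}\label{eq:comp}
\limsup_{n\to\infty}\norm{\psi r_n}_{L^2(0,T;L^2)}\le c\norm\psi_{L^\infty}\limsup_{n\to\infty}\norm{B_1r_n}_{L^2(0,T;L^2)} .
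\end{equation}

We write $\norm E_e$ for the distance from an operator $E$ to the operators of finite rank. This seminorm is submultiplicative. It is at most the supremum of $\limsup\norm{Ev_n}$ over weakly null sequences of unit vectors.

\begin{lemma}\label{lem:damp}
For $a\ge1$, let $A_a=A-B^2-aB_1^2$. There is $c>0$, independent of $a$, such that
\[
\norm{e^{TA_a}}\le cT^{-1/2}\quad(T\ge1),\qquad \norm{e^{TA_a}}_e\le2e^{-aT/c}\quad(T>0).
\]
\end{lemma}

\begin{proof}
Fix $\psi_0\in C_c^\infty(0,1)$ with $\norm{\psi_0}_{L^2}=1$, and put $\psi(t)=T^{-1/2}\psi_0(t/T)$. Let $u(t)=e^{tA_a}u_0$ with $\norm{u_0}=1$. Since the energy decreases,
\begin{equation}\label{eq:en0}
\norm{u(T)}\le\norm{\psi u}_{L^2(0,T;L^2)},\qquad 2\int_0^\infty\big(\norm{Bu}^2+a\norm{B_1u}^2\big)dt\le1 .
\end{equation}
As $\rho_1B_1=0$, we have $\rho_1(\pt-A)(\psi u)=\psi'\rho_1u-\psi\rho_1B^2u$. So \eqref{eq:ext} gives
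\[
\norm{u(T)}\le c(\norm\psi_{L^\infty}+\norm{\psi'}_{L^2})\le c(T^{-1/2}+T^{-1}).
\]

Next let $v_n$ be a weakly null sequence of unit vectors, and put $r_n(t)=e^{tA_a}v_n$. For each $t$, both $r_n(t)$ and $(B^2+aB_1^2)r_n(t)$ tend weakly to zero in $L^2$. By compactness and dominated convergence, they tend to zero in $L^2(0,T;H^{-1})$. From \eqref{eq:comp} and \eqref{eq:en0} we get $\norm{e^{TA_a}}_e\le c(aT)^{-1/2}$ for all $T>0$. This is $\frac12$ when $T=4c^2/a$, and submultiplicativity completes the proof.
\end{proof}

\section{A dissipative controller of finite dimension}\label{sec:comp}

In this section only, $H$ and $\cU$ are arbitrary real separable Hilbert spaces. The operator $A$ is skew-adjoint on $H$, and $\cB:\cU\to H$ is bounded. We are also given finite-dimensional subspaces $\cU_1\subset\cU_2\subset\cdots$ whose union is dense in $\cU$. Put
\[
A_0=A-\cB\cB^*,\qquad S(t)=e^{tA_0},\quad t\in\R .
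\]

\begin{proposition}\label{prop:comp}
There are absolute constants $\sigma\in(0,\frac12]$ and $q\ge1$ with the following property. Suppose that, for some $R\ge2$,
\begin{equation}\label{eq:hyp}
\norm\cB\le R,\qquad\norm{S(1)}\le\sigma,\qquad\norm{S(1)}_e\le R^{-q}.
\end{equation}
Then there are a finite-dimensional Hilbert space $Z$, an index $d$, a number $\delta>0$, and linear maps $\mathsf F:Z\to Z$ and $\mathsf X,\mathsf Y:Z\to\cU_d\subset\cU$ such that the operator
\[
\cA(u,f)=\big(A_0u+\cB\mathsf Xf,\ \mathsf Y^*\cB^*u+\mathsf Ff\big)
\]
on $H\times Z$ satisfies
\begin{equation}\label{eq:concl}
\big(\cA(u,f),(u,f)\big)\le-\tfrac15\norm{\cB^*u}^2-\delta|f|_Z^2,\qquad\norm{e^{(q+18)\cA}}\le R^{-1}.
\end{equation}
\end{proposition}

The state of the controller will be built from the spaces
\[
\mathcal E_n=\{r\mapsto p(r)e^{-nr}:\ p\text{ is a real polynomial of degree at most }3n\}.
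\]

\begin{lemma}\label{lem:erlang}
The following statements hold.
\begin{enumerate}
\item If $k\in L^1(0,\infty)$ vanishes outside $(0,3)$, its $L^1$ distance to $\mathcal E_n$ tends to zero as $n\to\infty$.
\item Every $f\in\mathcal E_n$ satisfies $\norm f_{L^2(9,\infty)}\le2(2/e)^{3n}\norm f_{L^2(0,\infty)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) we may assume that $k\in C_c(0,3)$ and $k\ge0$. The Sz\'asz approximants \cite{Szasz}
\[
k_n(r)=e^{-nr}\sum_{i\le3n}k(i/n)\frac{(nr)^i}{i!}
\]
are nonnegative elements of $\mathcal E_n$. They converge pointwise to $k$, by the law of large numbers for Poisson variables. Also $\int k_n=\frac1n\sum_ik(i/n)\to\int k$. By Scheff\'e's lemma, $k_n\to k$ in $L^1$.

For (2), give $\mathcal E_n$ the norm of $L^2(0,\infty)$ and let $F=d/dr$. Then $(Ff,f)=-\frac12f(0)^2\le0$ and $(F+n)^{3n+1}=0$. Hence $V=(n+F)(n-F)^{-1}$ is a contraction with $V^{3n+1}=0$. Since $F=-n(1-V)(1+V)^{-1}$, we have $e^{9F}=\sum_{i\le3n}c_iV^i$, where the $c_i$ are the Taylor coefficients of $\exp(-9n\frac{1-z}{1+z})$. On $|z|=\frac12$ we have $\operatorname{Re}\frac{1-z}{1+z}\ge\frac13$, so $|c_i|\le2^ie^{-3n}$. Thus $\norm{e^{9F}}\le2^{3n+1}e^{-3n}$. Finally, $e^{9F}f=f(\cdot+9)$.
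\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
We write $x\preceq y$ if $x\le R^py$ with an absolute constant $p$ that does not depend on $q$. Since $R\ge2$, this notation absorbs absolute multiplicative constants. The number $q$ is chosen at the end.

A \emph{kernel} is an operator-valued function on $[0,\infty)$. All kernels below, and their adjoints, are piecewise strongly continuous. We write $(E_1*E_2)(t)=\int_0^tE_1(t-r)E_2(r)\,dr$, and $\Id$ for the unit of this product. Products written without $*$ are pointwise and are performed first. We identify a kernel with the convolution operator it defines on $L^2(0,\infty)$, and denote the norm of that operator by $\norm\cdot_\star$.

If $u'=A_0u+\cB w$ and $y=\cB^*u$, then
\begin{equation}\label{eq:plant}
\frac d{dt}\norm u^2=-2\norm y^2+2(w,y),\qquad y=\cB^*Su(0)+P*w,\qquad P:=\cB^*S\cB .
\end{equation}
Taking $u(0)=0$ shows that $\norm P_\star\le1$. Taking $w=0$, and doing the same for $S^*$, shows that
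\[
\Gamma_1:=\int_0^1S\cB\cB^*S^*dt=\frac{1-S(1)S(1)^*}2,\qquad
\Gamma_2:=\int_0^1S^*\cB\cB^*S\,dt=\frac{1-S(1)^*S(1)}2 .
\]
In particular $\frac38\le\Gamma_i\le\frac12$.

\medskip
\noindent\textbf{Step 1: a small kernel that brings the state to rest.}
Define kernels supported in $[0,1]$ by
\[
U(t)=-\cB^*S(1-t)^*\Gamma_1^{-1}S(1),\qquad O(t)=-S(1)\Gamma_2^{-1}S(1-t)^*\cB .
\]
By the definitions of $\Gamma_1$ and $\Gamma_2$, the kernels
\[
N_1=S+S\cB*U,\qquad N_2=S+O*\cB^*S
\]
vanish for $t\ge1$. Moreover,
\[
\int_0^1\norm{U(t)v}^2dt=(\Gamma_1^{-1}S(1)v,S(1)v)\le4\sigma^2\norm v^2,
\]
and the same bound holds for $O^*$. Hence the Fourier transforms of $U$ and $O$ have norm at most $2\sigma$, and $\norm U_\star,\norm O_\star\le2\sigma$.

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\kappa=\vartheta''S$. Then $S*\kappa=\kappa*S=\vartheta'S$ and $S*\kappa*S=\vartheta S$. Let
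\[
Q=-U*\kappa*O,\qquad\Phi=S+S\cB*Q*\cB^*S .
\]
We fix $\sigma\le\frac12$ so that $4\sigma^2\norm{\vartheta''}_{L^1}\le\frac18$. Then
\begin{equation}\label{eq:Q}
\norm Q_\star\le\tfrac18 .
\end{equation}
Substituting $S\cB*U=N_1-S$ and $O*\cB^*S=N_2-S$, we find
\begin{equation}\label{eq:fir}
\begin{aligned}
S\cB*Q&=-(N_1*\kappa-\vartheta'S)*O,\\
Q*\cB^*S&=-U*(\kappa*N_2-\vartheta'S),\\
\Phi&=(1-\vartheta)S-N_1*\kappa*N_2+N_1*\vartheta'S+\vartheta'S*N_2 .
\end{aligned}
\end{equation}
These three kernels and $Q$ vanish for $t>3$, and their pointwise norms are $\preceq1$.

\medskip
\noindent\textbf{Step 2: an auxiliary state feedback.}
We apply Slemrod's formula to the damped group. Let
\[
L=\int_0^1R^{-2t}S(-t)\cB\cB^*S(-t)^*dt,\qquad\Gamma_R=S(1)LS(1)^* .
\]
Then $R^{-2}\Gamma_1\le\Gamma_R\le\Gamma_1$, so $L$ is invertible and $L^{-1}=S(1)^*\Gamma_R^{-1}S(1)$. Put
\[
K=-\cB^*L^{-1}=K_0S(1),\qquad K_0=-\cB^*S(1)^*\Gamma_R^{-1},\qquad S_K(t)=e^{t(A_0+\cB K)} .
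\]
Clearly $\norm{K_0}\preceq1$. We claim that
\begin{equation}\label{eq:SK}
\norm{S_K(t)}\preceq R^{-t},\qquad t\ge0 .
\end{equation}
For $\phi$ in the domain of $A$, integration by parts gives
\[
2(LA_0^*\phi,\phi)=-\int_0^1R^{-2t}\frac d{dt}\norm{\cB^*S(-t)^*\phi}^2dt\le\norm{\cB^*\phi}^2-2(\log R)(L\phi,\phi).
\]
Since $L(\cB K)^*=-\cB\cB^*$, the function $R^{2t}\norm{L^{1/2}S_K(t)^*\phi}^2$ is nonincreasing. By duality, $\norm{L^{-1/2}S_K(t)v}\le R^{-t}\norm{L^{-1/2}v}$. We also have
\[
2\norm{S(1)v}^2\le\norm{L^{-1/2}v}^2\le\tfrac83R^2\norm{S(1)v}^2 .
\]
Hence $\norm{S(1)S_K(t)}+\norm{KS_K(t)}\preceq R^{-t}$. For $t\le1$, \eqref{eq:SK} follows from $S_K=S+S\cB*KS_K$. For larger times it follows from
\[
S_K(t+1)=S(1)S_K(t)+\int_0^1S(1-r)\cB KS_K(t+r)\,dr .
\]

Let $M=\Id+KS_K\cB$. The two Duhamel formulas $S_K=S+S\cB*KS_K=S+S_K\cB*KS$ give
\begin{equation}\label{eq:M}
M^{-1}=\Id-KS\cB,\qquad S\cB*M=S_K\cB .
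\end{equation}
By \eqref{eq:SK} and the bound $\norm{S(t)}\le2^{1-t}$, we have $\norm{M^{\pm1}}_\star\preceq1$.

\medskip
\noindent\textbf{Step 3: the controller.}
The law $w=Q*(y-P*w)$ in \eqref{eq:plant} would give $u=\Phi u(0)$, which vanishes for $t>3$. We multiply this law by $M^{-1}$, so that errors in it will also be damped quickly. It then reads $w=k_1*y+k_2*w$, where
\begin{equation}\label{eq:k}
k_1=M^{-1}*Q,\qquad\Delta:=\Id-k_2=M^{-1}*(\Id+Q*P).
\end{equation}
Explicitly,
\[
k_1=Q-K(S\cB*Q),\qquad k_2=K\Phi\cB-Q*P .
\]
By \eqref{eq:fir}, both kernels vanish for $t>3$ and have pointwise norm $\preceq1$. By \eqref{eq:Q},
\begin{equation}\label{eq:Delta}
\norm{\Delta^{\pm1}}_\star\preceq1,\qquad\norm{\Delta^{-1}*k_1}_\star=\norm{(\Id+Q*P)^{-1}*Q}_\star\le\tfrac17 .
\end{equation}

We now approximate $k_1$ and $k_2$. Both $U$ and $K$ have $S(1)$ as their rightmost factor. By \eqref{eq:fir}, each of the four terms in $k_1$ and $k_2$ therefore has one of the forms
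\[
E_1S(1)*E_2,\qquad K_0S(1)E_3,
\]
where $E_i$ is supported in $[0,i]$ and has pointwise norm $\preceq1$. Replace the displayed factor $S(1)$ by an operator of finite rank at distance at most $2R^{-q}$ from it. The error is $\preceq R^{-q}$ pointwise. The new kernels are supported in $[0,3]$ and are Bochner integrable with values in the compact operators. They can thus be approximated in $L^1$ by kernels with values in $\mathcal L(\cU_d)$, extended by zero on $\cU_d^\perp$.

By Lemma \ref{lem:erlang}, for $d$ and then $n$ large, there are $\ell_1,\ell_2\in\mathcal E_n\otimes\mathcal L(\cU_d)$ such that
\begin{equation}\label{eq:approx}
\int_0^\infty\big(\norm{\ell_1-k_1}+\norm{\ell_2-k_2}\big)dt\preceq R^{-q},
\end{equation}
and such that the space $Z=\mathcal E_n\otimes\cU_d$ satisfies
\begin{equation}\label{eq:flush}
\norm f_{L^2(9,\infty)}\le R^{-q}\norm f_{L^2(0,\infty)},\qquad f\in Z .
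\end{equation}
Let $\tilde\Delta=\Id-\ell_2$. If $q$ exceeds an absolute constant, then \eqref{eq:Delta}, \eqref{eq:approx} and a Neumann series give
\begin{equation}\label{eq:Theta}
\norm{\tilde\Delta^{\pm1}}_\star\preceq1,\qquad\norm\Theta_\star\le\tfrac14,\qquad\text{where }\Theta:=\tilde\Delta^{-1}*\ell_1 .
\end{equation}

The space $Z$ is invariant under $\partial_r$. Our controller, with input $y$ and output $w$, is the following ordinary differential equation for $f(t)=f(t,\cdot)\in Z$:
\begin{equation}\label{eq:ctrl}
\pt f(t,r)=\partial_rf(t,r)+\ell_1(r)y(t)+\ell_2(r)w(t),\qquad w(t)=f(t,0).
\end{equation}
Its solutions satisfy, for $t\ge t_0$,
\begin{equation}\label{eq:char}
f(t,r)=f(t_0,r+t-t_0)+\int_{t_0}^t\big(\ell_1(r+t-t')y(t')+\ell_2(r+t-t')w(t')\big)dt' .
\end{equation}
Write $f_0=f(0,\cdot)$. Taking $r=t_0=0$, we obtain the Volterra equation
\begin{equation}\label{eq:volt}
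w=f_0+\ell_1*y+\ell_2*w .
\end{equation}
It has only one locally square integrable solution. Hence $w=\Theta*y+\tilde\Delta^{-1}*f_0$ whenever $y\in L^2(0,\infty;\cU)$.

\medskip
\noindent\textbf{Step 4: the energy of the controller.}
For $f_0\in Z$, put $h=2\tilde\Delta^{-1}*f_0$ and
\[
V_0(f_0)=\sup_{y\in L^2}\big(4\norm w_{L^2}^2-\norm y_{L^2}^2\big)=\sup_{y\in L^2}\big(\norm{2\Theta*y+h}_{L^2}^2-\norm y_{L^2}^2\big).
\]
Since $\norm{2\Theta}_\star\le\frac12$, the functional is uniformly concave in $y$, and its maximizer depends linearly on $f_0$. So $V_0$ is a quadratic form, and
\begin{equation}\label{eq:V0}
\norm h_{L^2}^2\le V_0(f_0)\le\tfrac43\norm h_{L^2}^2 .
\end{equation}
Use an arbitrary input on $[0,t]$, followed by the maximizing input for $f(t)$. This gives $V_0(f_0)\ge\int_0^t(4\norm w^2-\norm y^2)\,dt'+V_0(f(t))$. Hence, along \eqref{eq:ctrl},
\[
\frac d{dt}V_0(f)\le\norm y^2-4\norm w^2 .
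\]
To make the dissipation strict, let $V_1(f)=\int_0^\infty r\norm{f(r)}^2dr$. Integration by parts in $r$ and Young's inequality give, for some finite $c'$,
\[
\frac d{dt}V_1(f)\le-\tfrac12\norm f_{L^2}^2+c'(\norm y^2+\norm w^2).
\]
Choose $\eta>0$ with $\eta c'\le\frac14$ and $\eta V_1\le V_0$ on $Z$. We define the norm of $Z$ by $|f|_Z^2=V_0(f)+\eta V_1(f)$. By \eqref{eq:Theta} and \eqref{eq:V0},
\begin{equation}\label{eq:equiv}
\norm f_{L^2}\preceq|f|_Z\preceq\norm f_{L^2}.
\end{equation}
For some $\delta>0$ we also have $\frac d{dt}|f|_Z^2\le\frac54\norm y^2-3\norm w^2-2\delta|f|_Z^2$.

Couple \eqref{eq:ctrl} with $u'=A_0u+\cB w$ and $y=\cB^*u$. The generator $\cA$ has the stated form, because $w\in\cU_d$ and $\ell_1$ vanishes on $\cU_d^\perp$. By \eqref{eq:plant} and the inequality $2(w,y)\le3\norm w^2+\frac13\norm y^2$,
\begin{equation}\label{eq:total}
\frac d{dt}\big(\norm u^2+|f|_Z^2\big)\le-\tfrac5{12}\norm y^2-2\delta|f|_Z^2 .
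\end{equation}
This proves the first inequality in \eqref{eq:concl}.

\medskip
\noindent\textbf{Step 5: decay of the coupled system.}
Take initial data with $\norm{u_0}^2+|f_0|_Z^2\le1$. By \eqref{eq:total}, $\norm y_{L^2}\le2$. Since $w=\Theta*y+h/2$, we get $\norm w_{L^2}\le1$. Rewrite \eqref{eq:volt} as
\[
\Delta*w-k_1*y=\xi,\qquad\xi:=f_0+(\ell_1-k_1)*y+(\ell_2-k_2)*w .
\]
By \eqref{eq:k} and \eqref{eq:plant}, the left-hand side is $M^{-1}*(w-Q*\cB^*Su_0)$. Together with \eqref{eq:M}, this yields
\[
w=(Q*\cB^*S)u_0+M*\xi,\qquad u=\Phi u_0+S_K\cB*\xi .
\]
The first term in each formula vanishes for $t>3$. By \eqref{eq:approx}, \eqref{eq:flush} and \eqref{eq:equiv},
\[
\norm\xi_{L^2(0,9)}\preceq1,\qquad\norm\xi_{L^2(9,\infty)}\preceq R^{-q}.
\]
By \eqref{eq:SK}, the part of $\xi$ on $(0,9)$ contributes $\preceq R^{9-t}$ to $u(t)$ and $w(t)$ for $t>9$. The other part is estimated by Young's inequality. With $t_1=q+9$ we obtain
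\[
\norm u_{L^\infty(t_1,\infty)}+\norm y_{L^2(t_1,\infty)}+\norm w_{L^2(t_1,\infty)}\preceq R^{-q}.
\]
Finally, use \eqref{eq:char} between $t_1$ and $t_1+9$, together with \eqref{eq:flush} and $|f(t_1)|_Z\le1$:
\[
\norm{f(t_1+9)}_{L^2}\le R^{-q}\norm{f(t_1)}_{L^2}+\norm{\ell_1}_{L^1}\norm y_{L^2(t_1,\infty)}+\norm{\ell_2}_{L^1}\norm w_{L^2(t_1,\infty)}\preceq R^{-q}.
\]
Thus $\norm{e^{(q+18)\cA}}\le R^{p-q}$ with an absolute $p$ independent of $q$. We fix $q\ge p+1$ large enough for \eqref{eq:Theta}, and the proof is complete.
\end{proof}

\section{The static feedback: Proof of Theorem \ref{thm:linear}}\label{sec:static}

We return to the settings (M) and (F).

\subsection{The extended system}
Let $\mathcal R=B(C^\infty(\T))$, and choose $\beta\in C^\infty(\T)$ equal to $1/g$ on $I_1$. If $\phi\in H$ is supported in $I_1$, then
\begin{equation}\label{eq:range}
\phi=B(\beta\phi).
\end{equation}
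In the setting (M) this uses $\int\phi=0$. In particular, $\mathcal R$ contains every smooth element of $H$ supported in $I_1$.

By Lemma \ref{lem:damp}, there is $T_1\ge1$ such that $\norm{e^{T_1A_a}}\le\sigma$ for all $a\ge1$. We apply Proposition \ref{prop:comp} to the operator $T_1A$, with
\[
\cU=H\times H,\qquad\cB(h,h_1)=\sqrt{T_1}\,\big(Bh+\sqrt a\,B_1h_1\big),\qquad R=a .
\]
For $\cU_d$ we take the pairs of trigonometric polynomials in $H$ of degree at most $d$. Here $S(1)=e^{T_1A_a}$, so Lemma \ref{lem:damp} shows that \eqref{eq:hyp} holds for all large $a$. After dividing the resulting generator by $T_1$ and renaming its coefficients, we have an operator
\[
\cA(u,f)=(A_au+\mathsf Xf,\ \mathsf Y^*u+\mathsf Ff)
\]
on $H\times Z$. The maps $\mathsf X,\mathsf Y:Z\to H$ now take values in $\mathcal R$, and
\begin{gather}
\big(\cA(u,f),(u,f)\big)\le-\tfrac15\big(\norm{Bu}^2+a\norm{B_1u}^2\big)-\delta|f|_Z^2,\label{eq:diss}\\
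\norm{e^{t\cA}}\le1/a\qquad\text{for }t\ge T_2:=(q+18)T_1.\label{eq:small}
\end{gather}
The space $Z$ depends on $a$, but the time $T_2$ does not.

\subsection{Storing the controller in the control region}
Let $e_1,\dots,e_n$ be an orthonormal basis of $Z$, and let $x_1,\dots,x_n$ be distinct interior points of $I_2$. Choose $\zeta_0\in C_c^\infty(\R)$ such that $\zeta=\zeta_0^{(2m)}$ has norm one in $L^2(\R)$. For large $\nu$, define $J=J_\nu:Z\to H$ by
\[
Je_i=\nu^{1/2}\zeta(\nu(x-x_i)).
\]
These functions have mean zero and disjoint supports in $I_2$. So $J$ is an isometry, and
\begin{equation}\label{eq:J}
\norm J_{Z\to H^m}=O(\nu^m),\qquad\norm J_{Z\to H^{-2m}}=O(\nu^{-2m}).
\end{equation}
The constants in $O(\cdot)$ may depend on $a$. Let $\Pi=1-JJ^*$. The map $\iota u=(\Pi u,J^*u)$ is an isometry from $H$ into $H\times Z$. We define $D_\nu$ by
\begin{equation}\label{eq:D}
A-D_\nu=\iota^*\cA\iota=\Pi A_a\Pi+\Pi\mathsf XJ^*+J\mathsf Y^*\Pi+J\mathsf FJ^* .
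\end{equation}

\begin{lemma}\label{lem:adm}
The operator $D_\nu$ is the restriction to $H$ of an admissible operator. In the setting {\rm(F)} it also satisfies
\begin{equation}\label{eq:strong}
(D_\nu u,u)\ge\frac a5\int_{\T\setminus I_2}g_1^2u^2dx .
\end{equation}
\end{lemma}

\begin{proof}
Since $A$ is a differential operator, $AJe_i$ is a smooth element of $H$ supported in $I_2$. Hence the maps $J$, $A_aJ$, $A_a^*J$, $\mathsf X$ and $\mathsf Y$ all take values in $\mathcal R$. Expand \eqref{eq:D}, using $J^*A_a=(A_a^*J)^*$. We obtain a finite sum
\[
D_\nu u=B^2u+aB_1^2u+\sum_i(u,B\phi_i)B\psi_i,\qquad\phi_i,\psi_i\in C^\infty(\T).
\]
By \eqref{eq:range}, $B_1=B\beta B_1$, and taking adjoints gives $B_1=B_1\beta B$. Thus $D_\nu=B\mathcal KB$ with
\[
\mathcal K=1+a\beta B_1^2\beta+\sum_i(\cdot,\phi_i)\psi_i\in\mathcal S .
\]
By \eqref{eq:diss},
\[
(D_\nu u,u)\ge\tfrac15\norm{B\Pi u}^2+\tfrac a5\norm{B_1\Pi u}^2+\delta|J^*u|_Z^2 .
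\]
Since $Bu=B\Pi u+BJJ^*u$, this implies \eqref{eq:adm}. Since $\Pi u=u$ outside $I_2$, it also implies \eqref{eq:strong}.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $T_0=T_2+1$. There is $c>0$, independent of $a$, such that
\[
\limsup_{\nu\to\infty}\norm{e^{T_0(A-D_\nu)}}\le ca^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $u_\nu\in H\cap H^m$ be arbitrary unit vectors, and put
\[
\mathbf u_\nu(t)=(v_\nu(t),f_\nu(t))=\iota\,e^{t(A-D_\nu)}u_\nu .
\]
Since $\iota\iota^*(v,f)=(\Pi v,f)$, we have
\[
\mathbf u_\nu'=\cA\mathbf u_\nu-(J\eta_\nu,0),\qquad\eta_\nu=(A_a^*J)^*v_\nu+J^*\mathsf Xf_\nu .
\]
By \eqref{eq:J}, $|\eta_\nu|_Z=O(\nu^m)$ and $\norm{J\eta_\nu}_{H^{-2m}}=O(\nu^{-m})$, uniformly in $t\ge0$.

Consider the difference
\[
(r_\nu,z_\nu)(t)=\mathbf u_\nu(t)-e^{t\cA}\mathbf u_\nu(0).
\]
Its norm in $H\times Z$ is at most $2$. The operator $\cA$ generates a group on $H^{-2m}\times Z$, since it is a bounded perturbation of $(u,f)\mapsto(Au,0)$ on that space. By Duhamel's formula, the difference is $O(\nu^{-m})$ in $H^{-2m}\times Z$, uniformly on $[0,T_0]$. By interpolation, it tends to zero uniformly in $H^{-1}\times Z$. Since $\rho_2J=0$,
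\[
\rho_2(\pt-A)r_\nu=\rho_2\big(\mathsf Xz_\nu-(B^2+aB_1^2)r_\nu\big)\longrightarrow0\quad\text{in }L^2(0,T_0;H^{-1}).
\]

Both $\mathbf u_\nu$ and $e^{t\cA}\mathbf u_\nu(0)$ obey the energy law $\frac d{dt}\norm{\mathbf u}^2=2(\cA\mathbf u,\mathbf u)$. So \eqref{eq:diss} gives
\[
\norm{B_1r_\nu}_{L^2(0,T_0;L^2)}\le2\sqrt{5/(2a)} .
\]
Fix $\psi\in C_c^\infty(T_2,T_0)$ with $\norm\psi_{L^2}=1$. The norm of $\mathbf u_\nu(t)$ is nonincreasing. Hence, by \eqref{eq:small},
\[
\norm{\mathbf u_\nu(T_0)}\le\norm{\psi\mathbf u_\nu}_{L^2(0,T_0;H\times Z)}\le\frac1a+\norm{\psi r_\nu}_{L^2(0,T_0;L^2)}+o(1).
\]
We conclude by \eqref{eq:comp}, whose constant does not depend on $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Given $\lambda>0$, take $a$ large and then $\nu$ large. By Lemmas \ref{lem:adm} and \ref{lem:limit}, the operator $D=D_\nu$ is admissible and $\norm{e^{T_0(A-D)}}\le e^{-\lambda T_0}$. The semigroup is contractive, so
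\[
\norm{e^{t(A-D)}}\le e^{-\lambda T_0\lfloor t/T_0\rfloor}\le\min\{1,e^{-\lambda(t-T_0)}\}.
\]
This is part (1).

For part (2), choose $\phi\in C_c^\infty(\T\setminus\overline\omega)$ with $[\phi]=0$ and $\norm\phi=1$. For every admissible $D$ we have $D\phi=0$, and therefore $\norm{e^{t(A-D)}\phi-\phi}\le t\norm{A\phi}$. Take $T_*=(2+2\norm{A\phi})^{-1}$.
\end{proof}

\begin{remark}\label{rem:a}
In this proof $a$ may be taken as large as we wish. In the setting (F) we may therefore require \eqref{eq:strong} with an arbitrarily large $a$, in addition to the conclusion of part (1).
\end{remark}

\section{Global stability: Proofs of Theorems \ref{thm:main} and \ref{thm:uniform}}\label{sec:global}

\subsection{From the linear rate to the nonlinear rate}

\begin{lemma}\label{lem:rate}
Let $D$ be admissible, with $\norm{e^{t(A-D)}}\le ce^{-2\lambda t}$ for $t\ge0$. Suppose that the solutions of \eqref{eq:cl} tend to zero in $H$ as $t\to\infty$, uniformly for $u_0$ in bounded subsets of $H$. Then for each $s\ge0$ there is a nondecreasing function $\alpha_s$ such that
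\[
\norm{u(t)}_{H^s}\le\alpha_s(\norm{u_0})\,e^{-\lambda t}\norm{u_0}_{H^s},\qquad u_0\in H\cap H^s,\quad t\ge0 .
\]
\end{lemma}

\begin{proof}
Since $D$ is bounded on every Sobolev space, $(1-A+D)^k$ is an isomorphism from $H\cap H^{mk}$ onto $H$ for each integer $k\ge0$. It commutes with the semigroup. By interpolation, the norm of $e^{t(A-D)}$ on $H\cap H^s$ is at most $c_se^{-2\lambda t}$.

Choose $T>0$ with $c_se^{-2\lambda T}\le\frac12e^{-\lambda T}$. By Proposition \ref{prop:wp}(2), there is $\varepsilon>0$ such that
\[
\norm{u_0}\le\varepsilon\quad\Longrightarrow\quad\norm{u(T)}_{H^s}\le e^{-\lambda T}\norm{u_0}_{H^s}.
\]
The $L^2$ norm does not increase, so this can be iterated. With Proposition \ref{prop:wp}(1), we get $\norm{u(t)}_{H^s}\le ce^{-\lambda t}\norm{u_0}_{H^s}$ whenever $\norm{u_0}\le\varepsilon$.

Now let $\norm{u_0}\le R$. By hypothesis, $\norm{u(T_R)}\le\varepsilon$ at a time $T_R$ independent of $u_0$. Use Proposition \ref{prop:wp}(1) on $[0,T_R]$ and the preceding bound afterwards. It follows that the supremum $\alpha_s(R)$ of $e^{\lambda t}\norm{u(t)}_{H^s}/\norm{u_0}_{H^s}$, over $t\ge0$ and $0<\norm{u_0}\le R$, is finite.
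\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We work in the setting (M). First let $\mu$ and the admissible operator $D$ be arbitrary, and let $0<\norm{u_0}\le R$. Denote by $\tilde u$ the solution of \eqref{eq:cl} with the same datum and with $\tilde D=G^2$. By Theorem \ref{thm:known}, there is $T=T(R)$ such that $\norm{\tilde u(T)}\le\frac12\norm{u_0}$.

Since $D-G^2=G(\mathcal K-1)G$, we have $\norm{(D-G^2)u}\le c\norm{Gu}$. By Proposition \ref{prop:wp}(3), \eqref{eq:adm} and \eqref{eq:energy},
\[
\norm{u(T)}\le\tfrac12\norm{u_0}+c\norm{Gu}_{L^2(0,T;L^2)}\le\tfrac12\norm{u_0}+c\big(\norm{u_0}^2-\norm{u(T)}^2\big)^{1/2}.
\]
The ratio $x=\norm{u(T)}/\norm{u_0}\in[0,1]$ thus satisfies $x\le\frac12+c\sqrt{1-x^2}$. So $x\le\theta$ for some $\theta<1$ independent of $u_0$. By iteration, solutions decay exponentially in $L^2$, uniformly for $\norm{u_0}\le R$.

Now fix $\mu$ and $\lambda$. Let $D=G\mathcal KG$ be given by Theorem \ref{thm:linear}(1), with $2\lambda$ in place of $\lambda$. Lemma \ref{lem:rate} applies and gives \eqref{eq:main}. The monotonicity of $\norm{u(t)-\mu}$ is \eqref{eq:energy}. Finally, $D$ remains admissible for any other value of the mean, so the first part of the proof gives the last assertion. \qed

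\subsection{Proof of Theorem \ref{thm:uniform}}
We work in the setting (F). Choose a smooth $\chi\ge0$ with $[\chi]=1$ and with compact support in $\{g_1>0\}\setminus I_2$. By Theorem \ref{thm:linear}(1) and Remark \ref{rem:a}, there is an admissible $D$ such that
\begin{equation}\label{eq:Dchi}
\norm{e^{t(A-D)}}\le ce^{-2\lambda t},\qquad(Du,u)\ge e^{2\lambda}\int_\T\chi u^2dx .
\end{equation}

We use a periodic version of the classical law $\frac d{dt}\int xu=\frac12\int u^2$ on the line. Let $\varphi\in C^\infty(\T)$ satisfy $\varphi'=1-\chi$. Testing \eqref{eq:cl} against $\varphi$ gives
\[
\frac d{dt}(u,\varphi)=\frac12\int_\T(1-\chi)u^2dx-(u,A\varphi)-(Du,\varphi).
\]
Since $\mu=0$, the function $A\varphi=(-1)^{j+1}\chi^{(m-1)}$ has compact support in $\omega$. Hence the last two terms are bounded by $c\norm{gu}$. By \eqref{eq:energy}, \eqref{eq:adm} and \eqref{eq:Dchi},
\[
\int_0^T\norm{gu}\,dt\le c\sqrt T\norm{u_0},\qquad\int_0^T\!\!\int_\T\chi u^2dx\,dt\le\tfrac12e^{-2\lambda}\norm{u_0}^2 .
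\]
Integrating in time, we find a constant $c_0$, independent of $u_0$ and $T$, such that
\begin{equation}\label{eq:virial}
T\norm{u(T)}^2\le\int_0^T\norm u^2dt\le\tfrac12e^{-2\lambda}\norm{u_0}^2+c_0(1+\sqrt T)\norm{u_0}.
\end{equation}

Letting $T\to\infty$ in \eqref{eq:virial} shows that solutions tend to zero uniformly on bounded sets. So Lemma \ref{lem:rate} applies. Taking $T=1$ shows that
\[
\norm{u(1)}\le e^{-\lambda}\norm{u_0}\qquad\text{whenever }\norm{u_0}\ge R_0:=4c_0e^{2\lambda}.
\]
Given $u_0$, let $n\ge0$ be the first integer with $\norm{u(n)}\le R_0$. Then $\norm{u(k)}\le e^{-\lambda k}\norm{u_0}$ for $0\le k\le n$. Consequently $\norm{u(t)}\le e^\lambda e^{-\lambda t}\norm{u_0}$ for $t\le n$. For $t\ge n$, Lemma \ref{lem:rate} gives
\[
\norm{u(t)}\le\alpha_0(R_0)e^{-\lambda(t-n)}\norm{u(n)}\le\alpha_0(R_0)e^{-\lambda t}\norm{u_0}.
\]
The theorem follows with $C=\max\{e^\lambda,\alpha_0(R_0)\}$. \qed

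\section{Concluding remarks and open issues}\label{sec:end}

\subsection{Other dispersion relations}
Sections \ref{sec:pre} and \ref{sec:static} use the form of $A$ in the linear arguments only through the fact that it is a real skew-adjoint differential operator, of order at least three, with constant coefficients. Theorem \ref{thm:linear} therefore holds for every such operator, including the Kawahara operator with a third-order term of either sign. Locality is used in Lemmas \ref{lem:ext} and \ref{lem:adm}, so the proof does not cover the Benjamin--Ono equation.

\subsection{The size of the feedback}
The operator $\mathcal K$ is the sum of a multiplication and an operator of finite rank. We have estimated neither its norm nor that rank.

\medskip
\noindent\textbf{Problem $\mathcal A$:} How fast must the rank grow with $\lambda$? What is the infimum of the times $T_0$ in Theorem \ref{thm:linear}?

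\subsection{Dependence on the mean and the Gramian law}
As in \cite{LRZ}, the feedback that gives the rate $\lambda$ is designed for one value of $\mu$. Also, our results say nothing about large solutions under the Gramian feedback used in \cite{LRZ,CKV}.

\medskip
\noindent\textbf{Problem $\mathcal B$:} Can one linear feedback give the rate $\lambda$ for all means in a prescribed interval?

\medskip
\noindent\textbf{Problem $\mathcal C$:} Is the closed loop with the Gramian feedback globally asymptotically stable?

\appendix
\section{Well-posedness results}\label{sec:wp}

We prove Proposition \ref{prop:wp} by Bourgain's method \cite{Bourgain}. Let $A^0=(-1)^j\px^m$, and let $\tilde w(\tau,k)$ denote the space-time Fourier transform. Define
\begin{gather*}
\norm w_{X^{s,b}}=\norm{\langle k\rangle^s\langle\tau-k^m\rangle^b\tilde w}_{\ell^2_kL^2_\tau},\qquad
\norm w_{Y^s}=\norm w_{X^{s,1/2}}+\norm{\langle k\rangle^s\tilde w}_{\ell^2_kL^1_\tau},\\
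\norm F_{N^s}=\norm F_{X^{s,-1/2}}+\norm{\langle k\rangle^s\langle\tau-k^m\rangle^{-1}\tilde F}_{\ell^2_kL^1_\tau}.
\end{gather*}
A subscript $T$ denotes restriction to $(0,T)$. For $0<T<1$ we use the following known estimates \cite[Lemma 2.2, Remark 3 and Lemma 3.1]{CKV}, with constants independent of $T$:
\begin{gather}
\norm w_{C([0,T];H^s)}\lesssim\norm w_{Y^s_T}\lesssim\norm{w(0)}_{H^s}+\norm{(\pt-A^0)w}_{N^s_T},\qquad
\norm F_{N^s_T}\lesssim\norm F_{L^2(0,T;H^s)},\label{eq:lin}\\
\norm w_{L^4(\R\times\T)}\lesssim\norm w_{X^{0,3/8}},\qquad
\norm w_{X^{0,3/8}_T}\lesssim T^{1/16}\norm w_{X^{0,1/2}_T}.\label{eq:str}
\end{gather}

\begin{lemma}\label{lem:bil}
There is $\theta>0$ such that, for $s\ge0$, $0<T<1$, and $v,w$ with spatial mean zero,
\[
\norm{\px(vw)}_{N^s_T}\lesssim T^\theta\big(\norm v_{Y^s_T}\norm w_{Y^0_T}+\norm v_{Y^0_T}\norm w_{Y^s_T}\big).
\]
\end{lemma}

\begin{proof}
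We first show that
\begin{equation}\label{eq:bil0}
\norm{\px(vw)}_{N^0_T}\lesssim T^\theta\norm v_{X^{0,1/2}_T}\norm w_{X^{0,1/2}_T}.
\end{equation}
For $j=1$ this is \cite[Lemma 3.3]{LRZ}. Let $j\ge2$. If $k=k_1+k_2$ and none of these integers is zero, then $|k^m-k_1^m-k_2^m|\gtrsim|k|^4$. So $|k|$ is bounded by a constant times the largest of the three modulations raised to the power $3/8$. Argue by duality, placing the factor with the largest modulation in $L^2$ and the other two in $L^4$. By \eqref{eq:str},
\[
\norm{\px(vw)}_{X^{0,-3/8}}\lesssim\norm v_{X^{0,3/8}}\norm w_{X^{0,3/8}} .
\]
Since $X^{0,-3/8}\subset N^0$, the second estimate in \eqref{eq:str} gives \eqref{eq:bil0}.

For $s>0$, decompose the output into dyadic frequency blocks. An output of frequency about $2^l$ requires an input of frequency $\gtrsim2^l$. Apply \eqref{eq:bil0} to each block and sum the squares with the weights $2^{2ls}$.
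\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
Let $\tau_\xi v=v(\cdot+\xi)$ and $D_\xi=\tau_\xi D\tau_{-\xi}$. Since $D\in\mathcal S$, the map $\xi\mapsto D_\xi$ is bounded and Lipschitz with values in $\mathcal L(H^s)$. The change of unknown $w(t)=\tau_{\xi(t)}u(t)$ transforms \eqref{eq:cl} into
\begin{equation}\label{eq:gauge}
\pt w=A^0w-\tfrac12\px\big((w-[w])^2\big)-D_{\xi(t)}w,\qquad\xi(t)=\mu t+\int_0^t[w(t')]\,dt' .
\end{equation}
By a solution of \eqref{eq:cl} we mean a function $u$ for which $w$ solves \eqref{eq:gauge} and belongs locally in time to $Y^0$.

Let $0<\norm{u_0}\le R$. Equip $Y^s_T$ with the norm
\[
\norm w_{Y^0_T}/\norm{u_0}+\norm w_{Y^s_T}/\norm{u_0}_{H^s}.
\]
By \eqref{eq:lin} and Lemma \ref{lem:bil}, the Duhamel map of \eqref{eq:gauge} has Lipschitz constant $O((T^\theta+T^{1/2})(1+R))$ on a ball of fixed radius. It is therefore a contraction on a suitable ball, for a time $T$ that depends only on $s$, $R$ and $D$. The same estimates give uniqueness and continuous dependence, and the solution satisfies
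\begin{equation}\label{eq:local}
\norm w_{Y^0_T}\lesssim\norm{u_0},\qquad\norm w_{Y^s_T}\lesssim\norm{u_0}_{H^s}.
\end{equation}
The identity \eqref{eq:energy} holds for data in $H^m$ by integration by parts. Such solutions are therefore global, and \eqref{eq:energy} extends to all data by continuity. Iterating \eqref{eq:local} with a fixed time step gives global existence and assertion (1).

For (2), let $w_1(t)=\tau_{\mu t}e^{t(A-D)}u_0$. The difference $z=w-w_1$ vanishes at $t=0$ and solves
\[
\pt z=A^0z-D_{\mu t}z-\tfrac12\px\big((w-[w])^2\big)-(D_{\xi(t)}-D_{\mu t})w .
\]
We have $|\xi(t)-\mu t|\le t\norm{u_0}$. So on each time step the last two terms have $N^s$ norm at most $c\norm{u_0}\,\norm{u_0}_{H^s}$. The term $D_{\mu t}z$ is absorbed when the step is short. After finitely many steps, $\norm{z(T)}_{H^s}\le c\norm{u_0}\,\norm{u_0}_{H^s}$. Translations preserve the $H^s$ norm, so (2) follows.

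For (3), both solutions have mean zero and $\xi(t)=\mu t$. Put $w_2(t)=\tau_{\mu t}\tilde u(t)$. Then $z=w-w_2$ vanishes at $t=0$ and solves
\[
\pt z=A^0z-\tfrac12\px\big((w+w_2)z\big)-\tilde D_{\mu t}z-\tau_{\mu t}(D-\tilde D)u .
\]
On short steps, the second and third terms on the right are absorbed by means of \eqref{eq:lin}, \eqref{eq:local} and Lemma \ref{lem:bil}. The last term is estimated in $L^2_tL^2_x$. This proves (3).
\end{proof}

\end{document}
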